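\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Av}{\mathop{\bf Av}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\g}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\title{The replica symmetric formula for the diluted perceptron at every connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the diluted perceptron with $N$ spins and $\al N$ constraints, each involving $\ga$ spins on average. For any bounded Borel potential $u$, we prove the replica symmetric formula, with an error of order $1/N$, under a condition on $\al$ and $\|u\|_\infty$ which does not involve $\ga$. In its precise form, the condition is optimal for every even $u$, up to a factor depending only on $\|u\|_\infty$.
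\end{abstract}

\section{Introduction}

The mean field theory of spin glasses has moved quickly in recent months. The M\'ezard--Parisi formula is now proved for the $K$-sat and the diluted even $p$-spin models \cite{Pa,O1}, and the free energy of the fully connected Ising perceptron has been expressed by a variational formula \cite{O2}. Formulas of this kind do not say by themselves where the replica symmetric solution is exact. For diluted models, the general criteria which answer this question deteriorate rapidly as the number of spins in a constraint grows.

We remove this deterioration for the diluted perceptron of M\'arquez-Carreras, Rovira and Tindel \cite{MRT}. Its Hamiltonian on $\Sigma_N=\{-1,1\}^N$ and its free energy are
\begin{equation}\label{ham}
-H_{N,M}(\si)=\sum_{k\le M}u\Big(\sum_{i\le N}g_{i,k}\ga_{i,k}\si_i\Big),\qquad
p_N=\frac1N\E\log\sum_{\si}e^{-H_{N,M}(\si)}.
\end{equation}
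Here $M=\al N$ is an integer, the $g_{i,k}$ are standard Gaussian, the $\ga_{i,k}$ are Bernoulli with parameter $\ga/N$, and all these variables are independent. We allow any $\al>0$ and any bounded Borel function $u$, and we set $U=\|u\|_\infty$.

The main theorem of \cite{MRT} is a replica symmetric formula for $p_N$, with error $O(1/N)$, for continuous $u$ and $\al<1$. Among other things, it requires $\al\ga^6Ue^{2U}$ to be small. For general constraints on a fixed number $p$ of spins, Biswas, Chen and Sen \cite{BCS}, improving on \cite[Chapter 6]{Ta}, obtain the replica symmetric limit when
$$\min(1,6Ue^{4U})\,\al p(p-1)\le1 .$$
To our knowledge this is the best published criterion covering diluted perceptrons with a general potential. At a fixed temperature, it still forces $\al$ to vanish like the inverse square of the connectivity. Yet the fully connected perceptron is replica symmetric on a whole interval of densities \cite{Ta,BNSX}, so one expects a condition free of $\ga$.

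Let us describe our result. Put $f_p(\si)=\exp u(\sum_{i\le p}g_i\si_i)$, with independent standard Gaussian $g_i$. Functions on $\{-1,1\}^p$ are always extended so as to be affine in each variable. Thus, for $x\in[-1,1]^p$, $f_p(x)$ is the average of $f_p$ over independent spins with means $x_i$. We write $\Av$ and $\Var$ for the mean and the variance under the uniform measure on a cube. Our assumption is
\begin{equation}\label{cond}
C_0e^{C_0U}\al v\le1,\qquad\mbox{where}\quad v=\E\Var(\log f_p),\quad p\sim{\rm Poisson}(\ga),
\end{equation}
and $C_0$ is a numerical constant. Since $v\le U^2$, \emph{it holds for all $\ga$ at once when $C_0e^{C_0U}\al U^2\le1$.}

The order parameter is the one identified in \cite{MRT}. Let ${\bf P}$ be the set of probability measures on $[-1,1]$. Given $\mu\in{\bf P}$, take $r\sim{\rm Poisson}(\al\ga)$, $\tau_k\sim{\rm Poisson}(\ga)$, variables $X_i,X_i^k$ of law $\mu$, and copies $(f^k_p)_p$ of $(f_p)_p$, all independent. Set
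$$W(\ep)=\prod_{k\le r}f^k_{\tau_k+1}(X^k_1,\dots,X^k_{\tau_k},\ep).$$
Let $T(\mu)$ be the law of $(W(1)-W(-1))/(W(1)+W(-1))$, and, with an independent $p\sim{\rm Poisson}(\ga)$, let
$$F(\mu)=\E\log\big(W(1)+W(-1)\big)-\al\,\E\big[(p-1)\log f_p(X_1,\dots,X_p)\big].$$

The paper is organized in three steps, the first two of which concern a Poissonized version of the model.
\begin{itemize}
\item In Section \ref{s2} we show that the covariance of two spins has mean square $O(1/N)$.
\item In Section \ref{s3} we prove that $T$ has a unique fixed point $\mu_{\al,\ga}$, and that this measure describes the magnetizations.
\item In Section \ref{s4} we obtain our main result, Theorem \ref{main}: under (\ref{cond}),
$$|p_N-F(\mu_{\al,\ga})|\le\frac KN .$$
We also show that, for every even $u$ and every $\ga$, the conclusion of this theorem is false when $\al v\ge3e^{2U}$.
\end{itemize}
The constant $K$ may depend on $\ga$, as in \cite{MRT}, and we have not computed $C_0$. Apart from the value of $C_0$, the only part of the earlier regions missed by (\ref{cond}) lies at low temperature, in the regime where the interaction graph has no giant component.

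The usual cavity method removes about $\al\ga$ constraints at once, at a cost exponential in $\al\ga$. We accept this cost in the error terms, but not in the coefficients which have to be smaller than one. These are bounded by Fourier analysis in the signs of the disorder, because a small overlap damps the Fourier modes of high degree. An a priori overlap bound is also the starting point for the fully connected model in \cite[Chapter 9]{Ta}. Section \ref{s2} is in the spirit of the correlation estimates of \cite{ABSY}, and Section \ref{s3} is in the spirit of Stein's method as used in \cite{Ch}. The tilted laws $(1+x)\mu(dx)$ are familiar from reconstruction on trees \cite{MM}. The interpolation of Section \ref{s4} is that of Franz and Leone \cite{FL,PT}, although we bound its remainder instead of using its sign.

\section{Spin correlations}\label{s2}

The interpolation will need a larger class of systems. A \emph{clause} is a pair $(p,f)$, where $p\ge0$ and $f:\{-1,1\}^p\to[e^{-U},e^U]$. We call $1,\dots,p$ its \emph{slots}, and write $f(x)=\sum_I\hat f(I)\prod_{a\in I}x_a$. Then
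\begin{equation}\label{pars}
\sum_I\hat f(I)^2\le e^{2U},\qquad\sum_{I\ne\emptyset}\hat f(I)^2=\Var f\le e^{2U}\Var(\log f).
\end{equation}
Let $\La$ be a finite measure on clauses such that $\int c^p\,d\La<\infty$ for all $c>0$, and set
$$V=V(\La)=\int\Var(\log f)\,d\La .$$
The \emph{Poisson system} is built from a Poisson family of clauses with intensity $N\La$. Each slot $a$ of each clause receives a uniform index $i_a\in\{1,\dots,N\}$ and a uniform sign $s_a$, all independent, and the clause produces the weight
$$\psi(\si)=f(s_1\si_{i_1},\dots,s_p\si_{i_p}).$$
Let $Z=\sum_\si\prod\psi(\si)$, let $G$ be the Gibbs measure, and let $\g\cdot$ be the average over independent replicas $\si=\si^1,\si^2$ of law $G$. The perceptron corresponds to $\al$ times the law of $(p,f_p)$, for which $V=\al v$.

We use three kinds of constants, which may change at each occurrence. The letter $C$ denotes a numerical constant, $L$ a constant of the form $Ce^{CU}$, and $K$ a constant depending only on $U$ and on an upper bound for $\int L^pd\La$, for a suitable $L$. Our theorems are trivial for bounded $N$, so we assume that $N$ exceeds a large numerical constant. The following assumption is in force for all Poisson systems below.

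\begin{hypothesis}\label{hyp}
We have $V\le1/L_0$, where $L_0=Ce^{CU}$ with $C$ large enough.
\end{hypothesis}

We will use standard facts on Poisson processes of finite intensity \cite{LP}. Besides the Mecke formula, these are the following. The derivative of an expectation with respect to the intensity is the integrated mean effect of adding one point. Weighting the law by a product $\prod\rho$ over the points, and normalizing, multiplies the intensity by $\rho$.

For $x\in\mathbb R^N$ put $\|x\|^2=N^{-1}\sum x_i^2$. Set
$$m=\g\si,\quad\tilde\si=\si-m,\quad c_{ij}=\g{\tilde\si_i\tilde\si_j},\quad D=\frac1{N^2}\sum_{i,j}c_{ij}^2,\quad R=\frac{\si^1\cdot\si^2}N .$$
The aim of this section is the following estimate.

\begin{theorem}\label{tcor}
We have $\E D\le K/N$.
\end{theorem}

Fix $\delta=1/100$ and $\kappa=\delta^4/32$. We first show that $G$ cannot charge exponentially small sets.

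\begin{lemma}\label{lapr}
There is an event $\Omega$, with $P(\Omega^c)\le e^{-\kappa N}$, on which
\begin{equation}\label{spread}
G(A)\le e^{\kappa N}(2^{-N}|A|)^{1/2}\qquad\mbox{for all }A\subset\Sigma_N .
\end{equation}
On $\Omega$ we have $\g{{\bf1}_{\{|R|>\delta\}}}\le2e^{-\kappa N}$ and $\|m\|\le\delta$.
\end{lemma}

\begin{proof}
For each clause put $\theta=\log\psi-\Av\log\psi$, so that $|\theta|\le2U$. For fixed $\si$, with respect to the signs, $\theta(\si)$ is centered and has second moment at most $4\Var(\log f)$. Jensen's inequality gives $\Av e^{\sum\theta}\ge1$. Hence $\chi=2^N\sum_\si G(\si)^2$ satisfies
$$\E\chi\le\Av\E e^{2\sum\theta}=\Av\exp\Big(N\int\E(e^{2\theta(\si)}-1)\,d\La\Big)\le e^{LVN}\le e^{\kappa N}.$$
Take $\Omega=\{\chi\le e^{2\kappa N}\}$. Markov's inequality bounds $P(\Omega^c)$, and (\ref{spread}) is the Cauchy--Schwarz inequality. For fixed $\si^2$, the set $\{|R|>\delta^2/2\}$ has uniform measure at most $2e^{-N\delta^4/8}$, and so Gibbs measure at most $2e^{-\kappa N}$ on $\Omega$. Finally $\|m\|^2=\g R\le\delta^2/2+2e^{-\kappa N}\le\delta^2$.
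\end{proof}

The next two statements hold for any probability measure $G$ on $\Sigma_N$. We write $\E_i$ for the average over independent uniform indices $i_1,i_2,\dots$, and
$$\beta_d=\E_i\|\g{\tilde\si\,\si_{i_1}\cdots\si_{i_d}}\|^2,\qquad\beta_0=0 .$$

\begin{lemma}\label{lbeta}
If $\|m\|\le t\le1$, then for $d\ge1$,
$$\beta_d\le2d^2(3t)^{d-1}D+16d\,3^d\g{{\bf1}_{\{|R|>t\}}}.$$
\end{lemma}

\begin{proof}
Put $q=\|m\|^2$, $r_l=m\cdot\tilde\si^l/N$ and $\tilde R=\tilde\si^1\cdot\tilde\si^2/N$. Then $R=q+r_1+r_2+\tilde R$, $\g{\tilde R^2}=D$ and $\beta_d=\g{\tilde RR^d}$. Since $\tilde R$ is orthogonal to every function of a single replica,
\begin{align*}
\beta_d={}&\big\langle\tilde R\,[R^d-(q+r_1+r_2)^d]\big\rangle\\
&+\big\langle\tilde R\,[(q+r_1+r_2)^d-(q+r_1)^d-(q+r_2)^d+q^d]\big\rangle .
\end{align*}
We have $q\le t^2$ and $|q+r_l|\le t$, so $|q+r_1+r_2|\le3t$. As $|\tilde R|\le4$, the first term is at most $d(3t)^{d-1}D+16d\,3^d\g{{\bf1}_{\{|R|>t\}}}$. The second vanishes for $d=1$, and is at most $d^2(3t)^{d-2}\g{|\tilde Rr_1r_2|}$ otherwise. By the Cauchy--Schwarz inequality, $\g{|\tilde Rr_1r_2|}\le D^{1/2}\g{r_1^2}$ and $\g{r_1^2}=N^{-2}\sum m_im_jc_{ij}\le qD^{1/2}$.
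\end{proof}

\begin{corollary}\label{cfac}
For any $\Phi:\{-1,1\}^n\to[-1,1]$,
$$\E_i\|\g{\tilde\si\,\Phi(\si_{i_1},\dots,\si_{i_n})}\|^2+\E_i\big(\g{\Phi(\si_{i_1},\dots,\si_{i_n})}-\Phi(m_{i_1},\dots,m_{i_n})\big)^2\le C^nD .$$
\end{corollary}

\begin{proof}
It is enough to treat monomials. Lemma \ref{lbeta} with $t=1$ gives $\beta_d\le C^dD$, which bounds the first term. For the second, factor out one spin at a time: the mean square of $\g{\si_{i_1}\cdots\si_{i_d}}-m_{i_d}\g{\si_{i_1}\cdots\si_{i_{d-1}}}$ is $\beta_{d-1}$.
\end{proof}

Our last tool is Bonami's inequality $(\E_sY^4)^{1/2}\le\sum_I3^{|I|}\hat Y(I)^2$, valid for real functions $Y$ of independent uniform signs \cite[Chapter 9]{OD}. Together with the Cauchy--Schwarz inequality in each coordinate, it gives, for $Y$ vector valued and $Q$ real,
\begin{equation}\label{bon}
\E_s\|Y\|^2Q^2\le\sum_{I,J}3^{|I|+|J|}\|\hat Y(I)\|^2\hat Q(J)^2 .
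\end{equation}

\begin{proof}[Proof of Theorem \ref{tcor}]
Let $\partial_a$ be half the difference between the values at $s_a=1$ and at $s_a=-1$. Reversing the signs of all the slots with index $j$ amounts to reversing $\si_j$. So, for $i\ne j$, $c_{ij}$ is centered as a function of these signs. By the Poincar\'e inequality on the cube, $\E c_{ij}^2\le\E\sum(\partial_ac_{ij})^2$, where the sum runs over these slots. Summing over $i,j$ and using the Mecke formula, we get
\begin{equation}\label{poinc}
\E D\le\frac1N+\int\E\sum_{a\le p}\|\partial_ac^\psi_{\cdot,i_a}\|^2\,d\La ,
\end{equation}
where $c^\psi$ is the covariance matrix after an independent weight $\psi$ has been added to the system. The sum is at most $p$, so $\Omega^c$ contributes at most $Ke^{-\kappa N}$. From now on we fix $G$ in $\Omega$, and a clause $(p,f)$.

Set $Y=\g{\tilde\si\psi}$, $Y_a=\g{\tilde\si\si_{i_a}\psi}$, $Q=\g\psi$ and $Q_a=\g{\si_{i_a}\psi}$. Then $c^\psi_{\cdot,i_a}=Y_a/Q-YQ_a/Q^2$, and therefore
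\begin{equation}\label{leib}
\|\partial_ac^\psi_{\cdot,i_a}\|^2\le L\Big(\|\partial_aY\|^2+\|\partial_aY_a\|^2+(\|Y\|^2+\|Y_a\|^2)\big((\partial_aQ)^2+(\partial_aQ_a)^2\big)\Big).
\end{equation}
Put $y(I)=\g{\tilde\si\prod_{b\in I}\si_{i_b}}$ and $z(I)=\g{\prod_{b\in I}\si_{i_b}}$. As functions of the signs, $Y,Y_a,Q,Q_a$ have the respective Fourier coefficients
$$\hat f(I)y(I),\quad\hat f(I)y(I\triangle\{a\}),\quad\hat f(I)z(I),\quad\hat f(I)z(I\triangle\{a\}).$$
After averaging and summing over $a$, the first two terms in (\ref{leib}) give
$$\sum_{I\ne\emptyset}|I|\hat f(I)^2(\beta_{|I|}+\beta_{|I|-1})\le CD\Var f+L^pe^{-\kappa N},$$
by Lemmas \ref{lapr} and \ref{lbeta}. By (\ref{bon}), each of the four remaining products gives at most
\begin{equation}\label{four}
\sum_{I,J}\sum_{a\in J}3^{|I|+|J|}\hat f(I)^2\hat f(J)^2\,\E_i\|y(I')\|^2z(J')^2,
\end{equation}
where $I'$ is $I$ or $I\triangle\{a\}$, and $J'$ is $J$ or $J\setminus\{a\}$. The vector $y(I')$ does not depend on the indices of the slots in $J'\setminus I'$. The average of $z(J')^2$ over these indices is at most $\g{|R|^{|J'\setminus I'|}}$. With $n=|I\cup J|$, we have $|I'|\le n$ and $|I'\cup J'|\ge n-1$. Hence
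$$\E_i\|y(I')\|^2z(J')^2\le\beta_{|I'|}\big(\delta^{|J'\setminus I'|}+2e^{-\kappa N}\big)\le2n^2(3\delta)^{n-2}D+C^pe^{-\kappa N}.$$
There are at most $n$ choices of $a$, and $3^{|I|+|J|}\le9^n$. Since $27\delta<1$, the sequence $n^39^n(3\delta)^{n-2}$ is bounded. As $J\neq\emptyset$, (\ref{pars}) shows that (\ref{four}) is at most $LD\Var f+L^pe^{-\kappa N}$.

Going back to (\ref{poinc}), we obtain $\E D\le K/N+LV\E D$, and $LV\le1/2$ by Hypothesis \ref{hyp}.
\end{proof}

\section{Study of the magnetization}\label{s3}

A \emph{rooted clause} is a clause with a distinguished slot $a$. Define a measure $\La^*$ on rooted clauses by $\int\Phi\,d\La^*=\int\sum_{a\le p}\Phi(p,f,a)\,d\La$, and write $f_a(z;\ep)$ for $f(z)$ with $z_a$ replaced by $\ep$. Given $\mu\in{\bf P}$, take a Poisson family of intensity $\La^*$. Give each slot an independent sign $s_b$ and an independent variable $X_b$ of law $\mu$, and set
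$$W(\ep)=\prod f_a(sX;s_a\ep),\qquad sX=(s_bX_b)_b .$$
Let $T(\mu)=T_\La(\mu)$ be the law of $(W(1)-W(-1))/(W(1)+W(-1))$. It is a symmetric measure. For the perceptron, $\La^*$ has mass $\al\ga$, the number of non-root slots is Poisson$(\ga)$, and the signs are absorbed by the Gaussian variables. So we recover the objects of the introduction.

\begin{theorem}\label{tfix}
The map $T$ has a unique fixed point $\mu$ in ${\bf P}$. It is symmetric, and $\int x^2d\mu\le\delta$.
\end{theorem}

We will use a distance adapted to analytic test functions, which is made possible by the following lemma.

\begin{lemma}\label{lcomp}
There is $\la=1+1/L$ with the following property. Let $P(x,y)$ be affine in each variable, with $P(\pm1,\pm1)\in[e^{-U},e^U]$. Then, for complex $x,y$ with $|x|,|y|\le\la$,
$$1/L\le|P(x,y)|\le L,\qquad{\rm Re}\,\frac{P(1,y)}{P(-1,y)}>0 .$$
This remains true if the four coefficients of $P$ receive complex perturbations of modulus at most $\la-1$.
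\end{lemma}

\begin{proof}
Assume first that $|x|,|y|\le1$, and put $P_\pm=P(\pm1,y)$ and $w_\pm=(1\pm y)/2$. The four numbers ${\rm Re}(w_\ep\overline{w_{\ep'}})$ are nonnegative with sum $1$. Thus ${\rm Re}(P_+\overline{P_-})\ge e^{-2U}$. Also $|P_\pm|\le e^U$. Write $P(x,y)=P_0+P_1x$. Then $|P_0|^2-|P_1|^2={\rm Re}(P_+\overline{P_-})$, so $|P(x,y)|\ge|P_0|-|P_1|\ge e^{-3U}/2$. The quantities $P(x,y)$ and ${\rm Re}(P_+\overline{P_-})$ are $L$-Lipschitz in $x$, $y$ and the coefficients, within distance $1$ of the range just considered. The lemma follows.
\end{proof}

We fix this $\la$. For $\pi,\pi'\in{\bf P}$, we write $\pi(h)=\int h(\xi)\,d\pi(\xi)$ and set
$$d(\pi,\pi')^2=\sum_{n\ge1}\la^{-n}\big(\pi(\xi^n)-\pi'(\xi^n)\big)^2 .$$
This distance metrizes weak convergence, and $d(\pi,\pi')\le L\,\E|\xi-\xi'|$ for any coupling of $\pi$ and $\pi'$. Let $h_1$ and $h_2$ be holomorphic and bounded by $1$ on the open disc and bidisc of radius $\la$, respectively. Cauchy's estimates give
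\begin{equation}\label{dual}
|(\pi-\pi')(h_1)|\le L\,d(\pi,\pi'),\qquad|(\pi-\pi')^{\otimes2}(h_2)|\le L\,d(\pi,\pi')^2 .
\end{equation}

We think of $\pi$ as the law of the product of a spin and its magnetization. Let $\xi\sim\pi$, let $s$ be an independent uniform sign, and set $z=s\xi$ and $\omega=\E[s|z]$. The pair $(z,\omega)$ has the same law as $(-z,-\omega)$. Define
$${\cal C}=\{\pi\in{\bf P};\ \E z^2\le\delta,\ \E\omega^2\le\delta\}.$$
This set is convex, because $\E\omega^2=\sup_h\E[2sh(z)-h(z)^2]$, the supremum being over bounded Borel functions. For a symmetric $\mu\in{\bf P}$, put $\bar\mu(dx)=(1+x)\mu(dx)$. A direct computation shows that
\begin{equation}\label{nish}
\mbox{if }\pi=\bar\mu,\mbox{ then }z\sim\mu\mbox{ and }\omega=z .
\end{equation}

Given $\pi$ and a rooted clause, take independent copies $(s_b,\xi_b,z_b,\omega_b)$ of these variables, and set
$$\eta=\frac12\log\frac{f_a(z;s_a)}{f_a(z;-s_a)},\qquad\rho=\frac{f(s)}{f_a(z;s_a)},\qquad\Gamma_\pi(\phi)=\int\E[\rho\,\phi(\eta)]\,d\La^* .$$
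Let $Y$ be the sum of the points of a Poisson process with intensity $\Gamma_\pi$. Define a positive measure $S_\pi$ on $[-1,1]$ by
$$S_\pi(h)=\E\big[(1+\tanh Y)\,h(\tanh Y)\big].$$
If $\pi=\bar\mu$, then (\ref{nish}) shows that $\rho$ has conditional mean $1$ given $s_a$ and $(z_b)_{b\ne a}$. Consequently
\begin{equation}\label{ST}
S_{\bar\mu}=\overline{T(\mu)} .
\end{equation}
The following contraction estimate is the second place where the number of slots drops out.

\begin{proposition}\label{pcon}
If $\pi,\pi'\in{\cal C}$ and $h$ is a polynomial bounded by $1$ on the unit disc, then $|S_\pi(h)-S_{\pi'}(h)|\le LV\,d(\pi,\pi')$.
\end{proposition}

\begin{proof}
{\it Step 1: reduction to two slots.} The function $H=(1+\tanh)\,h\circ\tanh$ is holomorphic and bounded by $2$ on the strip $|{\rm Im}\,y|<\pi/4$. Let $Y_t$ be the Poisson sum with intensity $t\Gamma_\pi+(1-t)\Gamma_{\pi'}$. Differentiating in $t$, we get
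$$S_\pi(h)-S_{\pi'}(h)=(\Gamma_\pi-\Gamma_{\pi'})(\phi),\qquad\phi(y)=\int_0^1\E[H(Y_t+y)-H(Y_t)]\,dt .$$
The function $\phi$ is holomorphic and bounded by $4$ on the strip, and $\phi(0)=0$. Next we differentiate $\Gamma_{\pi_t}(\phi)$ along $\pi_t=t\pi+(1-t)\pi'\in{\cal C}$. The derivative is $(\pi-\pi')(\Theta_t)$, where
$$\Theta_t(\xi)=\int\sum_{a\ne b}\Big(\E[\rho\phi(\eta)|\xi_b=\xi]-\E[\rho\phi(\eta)|\xi_b=0]\Big)d\La ,$$
the root is $a$, and the other $\xi_c$ have law $\pi_t$. By Lemma \ref{lcomp}, $\Theta_t$ is holomorphic for $|\xi|<\la$. In view of (\ref{dual}), it suffices to prove that $|\Theta_t(\xi)|\le LV$ on this disc.

{\it Step 2: a bound for each term.} Fix $\xi,a,b$ and condition on $(z_c)_{c\ne a,b}$. Let $P(x,y)$ be the value of $f$ with $x,y$ in the slots $a,b$ and $z_c$ in the other slots. Define $\tilde P(x,y)$ in the same way, with $\omega_c$ instead of $z_c$. The conditional value of the term $(a,b)$ is
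$${\cal G}=\frac14\sum_{\ep,\ep'=\pm1}\tilde P(\ep,\ep')\big[k(\ep,\ep'\xi)-k(\ep,0)\big],\qquad
k(\ep,y)=\frac{\phi\big(\frac12\log\frac{P(\ep,y)}{P(-\ep,y)}\big)}{P(\ep,y)} .$$
Write $(P,\tilde P)=B_0+B_1x+B_2y+B_3xy$, with $B_j\in\mathbb R^2$. We claim that
\begin{equation}\label{Gb}
|{\cal G}|\le L\big(|B_1|^2|B_2|^2+|B_3|^2\big).
\end{equation}
Regard ${\cal G}$ as a function of the $B_j$, on the convex set where all the values $P(\pm1,\pm1)$ and $\tilde P(\pm1,\pm1)$ lie in $[e^{-U},e^U]$. By Lemma \ref{lcomp}, it is holomorphic and bounded by $L$ on the complex $(\la-1)$-neighborhood of this set. For $j=1,2$, the set and the function ${\cal G}$ are invariant under $(B_j,B_3)\mapsto(-B_j,-B_3)$, as one sees by reversing $\ep$ or $\ep'$. Moreover ${\cal G}=0$ when $B_j=B_3=0$. For $j=1$ this is because $\phi(0)=0$, and for $j=2$ because $k$ no longer depends on $y$.

Taylor's formula therefore gives $|{\cal G}|\le L(|B_j|^2+|B_3|^2)$ for $j=1,2$. Together with $|{\cal G}|\le L$, this proves (\ref{Gb}) if one of $|B_1|,|B_2|,|B_3|$ exceeds $(\la-1)/2$. Otherwise, expand ${\cal G}$ in a power series at $(B_0,0,0,0)$. A monomial of degrees $n_1,n_2,n_3$ in $B_1,B_2,B_3$ can occur only if $n_1+n_3$ and $n_2+n_3$ are even and positive. So either $n_3\ge2$, or $n_3=1$ and $n_1,n_2\ge1$, or $n_1,n_2\ge2$. Cauchy's estimates now give (\ref{Gb}).

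{\it Step 3: summation.} The two coordinates of $B_1$ are
$$\sum_{I\ni a,\ I\not\ni b}\hat f(I)\prod_{c\in I\setminus\{a\}}y_c,\qquad y=z\ \mbox{ or }\ y=\omega,$$
and there are similar expressions for $B_2$ and $B_3$. The pairs $(z_c,\omega_c)$ are independent and symmetric. Their coordinates lie in $[-1,1]$ and have second moments at most $\delta$. Multiply each pair by a fresh sign, apply (\ref{bon}) to these signs, and then integrate. With $n=|I\cup J|$, this yields
$$\sum_{a\ne b}\E|B_1|^2|B_2|^2\le4\sum_{I,J\ne\emptyset}n^29^n\delta^{n-2}\hat f(I)^2\hat f(J)^2\le L\Var f .$$
By orthogonality, $\sum_{a\ne b}\E|B_3|^2\le2\sum_{|I|\ge2}|I|^2\delta^{|I|-2}\hat f(I)^2\le C\Var f$. Hence $|\Theta_t(\xi)|\le LV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tfix}]
Let $\mu$ be symmetric, with $q=\int x^2d\mu<1$. Then $T(\mu)$ is the law of $\tanh Y$, where $Y$ is the Poisson sum with the symmetric intensity $\Gamma_{\bar\mu}$. We have $|\eta|\le e^U|\partial f/\partial z_a|$ and $nq^{n-1}\le1/(1-q)$. So the variance $w$ of $Y$ satisfies
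\begin{equation}\label{wb}
w=\int\E\eta^2d\La^*\le e^{2U}\int\sum_{I\ne\emptyset}|I|q^{|I|-1}\hat f(I)^2d\La\le\frac{LV}{1-q}.
\end{equation}
Thus $T$ preserves the compact set of symmetric measures with $q\le\delta$. On this set $\bar\mu\in{\cal C}$. By (\ref{ST}) and Proposition \ref{pcon} applied to the monomials, $T$ is a contraction there for the distance $d(\bar\mu,\bar\mu')$. It has therefore exactly one fixed point in this set.

It remains to see that any fixed point belongs to this set. A fixed point is symmetric and has $q<1$. Since $Y$ is a symmetric Poisson sum,
$$\E\cos(tY)=\exp\Big(-\int(1-\cos ty)\,d\Gamma_{\bar\mu}(y)\Big)\ge e^{-t^2w/2}.$$
With an independent standard Gaussian variable $g$, we deduce that
$$1-q=\E\cosh^{-2}Y\ge\E e^{-Y^2}=\E\cos(\sqrt2gY)\ge\E e^{-g^2w}=(1+2w)^{-1/2}.$$
By (\ref{wb}), $(1-q)^{-2}\le(1+2LV)/(1-q)$, whence $q\le2LV\le\delta$.
\end{proof}

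From now on $\mu$ is this fixed point. We compare $\bar\mu$ with the empirical measure
$$\pi_\si=\frac1N\sum_{i\le N}\delta_{\si_im_i}.$$

\begin{theorem}\label{tmag}
We have $\Delta:=\E\g{d(\pi_\si,\bar\mu)^2}\le K/N$.
\end{theorem}

The proof uses the cavity method. The clauses in which the index $N$ does not occur, with their indices and signs, form the \emph{cavity disorder}. Let $\g\cdot_-$, $m^-$ and $D_-$ refer to the system they define on $\Sigma_{N-1}$, and put $m^-_N=0$. Our test functions are
$$h_n(\xi)=\xi^n\quad(n\mbox{ even}),\qquad h_n(\xi)=\xi^n-\xi^{n+1}\quad(n\mbox{ odd}).$$

\begin{lemma}\label{lcav}
We have $\E\|m-m^-\|^2\le K/N$. Moreover, let $A$ be a bounded function of $\si_1,\dots,\si_{N-1}$ and of the cavity disorder, and set $\|A\|_2^2=\E\g{A^2}$. Then, for $n\ge1$,
$$\big|\E\big\langle(h_n(\si_Nm_N)-\bar\mu(h_n))A\big\rangle\big|\le\Big(LV\Delta^{1/2}+\frac{Kn}{\sqrt N}\Big)\|A\|_2+\frac{K\|A\|_\infty}N .$$
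\end{lemma}

\begin{proof}
{\it Step 1: the clauses at site $N$.} These clauses are independent of the cavity disorder. With probability at least $1/K$ there are none, and then $G$ is the product of the cavity measure and a uniform spin. Hence
\begin{equation}\label{empty}
\E\g{A^2}_-\le K\|A\|_2^2,\qquad\E D_-\le K\,\E D\le K/N .
\end{equation}
The clauses containing $N$ exactly once, rooted at that slot, have intensity $(1-1/N)^{p-1}\La^*$. Those containing it more than once have total intensity at most $K/N$. So, outside an event of probability $K/N$, the clauses at site $N$ can be identified with an \emph{ideal family}: a Poisson family of intensity $\La^*$, whose non-root indices are independent and uniform in $\{1,\dots,N-1\}$. Its total number $\ell$ of slots satisfies $\E L^\ell\le K$.

Let $\Xi_\ep(\si)\in[e^{-U\ell},e^{U\ell}]$ be the product of the weights of the ideal family when $\si_N=\ep$, and let $Z_\ep=\g{\Xi_\ep}_-$. In the system built with this family, for $i<N$,
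$$m_N=\frac{Z_+-Z_-}{Z_++Z_-},\qquad m_i-m_i^-=\frac{\g{(\si_i-m_i^-)(\Xi_++\Xi_-)}_-}{Z_++Z_-}.$$
Corollary \ref{cfac} and (\ref{empty}) give the first assertion.

{\it Step 2: an approximate identity.} Let $\hat m_i$ be $m_i^-$ rounded towards zero to a multiple of $N^{-1/2}$. Set
$$\hat\pi_\si=\frac1{N-1}\sum_{i<N}\delta_{\si_i\hat m_i},\qquad Q(\si)=\frac{S_{\hat\pi_\si}(h_n)}{S_{\hat\pi_\si}(1)},$$
so that $|Q|\le2$. We claim that
\begin{equation}\label{stein}
\big|\E\g{(h_n(\si_Nm_N)-Q)A}\big|\le KnN^{-1/2}\|A\|_2+K\|A\|_\infty/N .
\end{equation}
The last term pays for using the ideal family, with which the Gibbs average equals
\begin{equation}\label{cav}
\Big\langle A\sum_{\ep=\pm1}\frac{(h_n(\ep m_N)-Q)\,\Xi_\ep}{Z_++Z_-}\Big\rangle_- .
\end{equation}
Let $\hat Z_\ep$ be obtained from $\Xi_\ep$ by putting $s_b\hat m_{i_b}$ in each non-root slot. In (\ref{cav}), replace $Z_\pm$ by $\hat Z_\pm$, and $m_N$ by $\hat x=(\hat Z_+-\hat Z_-)/(\hat Z_++\hat Z_-)$. The error is at most $nL^{\ell}\g{|A|}_-\sum_\ep|Z_\ep-\hat Z_\ep|$. By Corollary \ref{cfac} and (\ref{empty}), its expectation is at most
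$$Kn\,\E\big[\g{|A|}_-(D_-^{1/2}+N^{-1/2})\big]\le KnN^{-1/2}\|A\|_2 .$$
Now fix the cavity disorder and $\si\in\Sigma_{N-1}$. In the non-root slots, the variables $s'_b=s_b\si_{i_b}$ are uniform signs, the variables $\xi_b=\si_{i_b}\hat m_{i_b}$ have law $\hat\pi_\si$, they are all independent, and $s_b\hat m_{i_b}=s'_b\xi_b$. Define $\rho$ and $\eta$ from these variables and the root signs. Then $\Xi_+/\hat Z_+=\prod\rho$ and $\hat x=\tanh\sum\eta$. After the replacement, the term $\ep=1$ thus has expectation
$$\frac12\E\Big[(h_n(\hat x)-Q)(1+\hat x)\prod\rho\Big]=\frac12\E\Big[\prod\rho\Big]\,S_{\hat\pi_\si}(h_n-Q)=0 .$$
Reversing all the root signs gives the same for $\ep=-1$. This proves (\ref{stein}).

{\it Step 3: contraction.} We check that $\E\g{{\bf1}_{\{\hat\pi_\si\notin{\cal C}\}}}\le K/N$. The condition $\E z^2\le\delta$ holds on $\Omega\cap\{\|m-m^-\|\le\delta\}$, an event of probability at least $1-K/N$. For $\hat\pi_\si$ we have $\E\omega^2=|\Pi\si|^2/(N-1)$, where $|\cdot|$ is the Euclidean norm and $\Pi$ is the orthogonal projection on the span of the vectors
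$$\big({\rm sign}(\hat m_i){\bf1}_{\{|\hat m_i|=x\}}\big)_{i<N},\qquad x>0 .$$
This span has dimension at most $\sqrt N$. With a standard Gaussian vector $g$,
$$\Av e^{|\Pi\si|^2/4}=\E_g\Av e^{\Pi g\cdot\si/\sqrt2}\le\E_ge^{|\Pi g|^2/4}\le2^{\sqrt N/2}.$$
So the configurations with $\E\omega^2>\delta$ have uniform measure at most $2^{\sqrt N/2}e^{-\delta(N-1)/4}$. On $\Omega$, (\ref{spread}) holds for all sets at once, so their Gibbs measure is at most $e^{-\kappa N}$.

When $\hat\pi_\si\in{\cal C}$, we apply Proposition \ref{pcon} to $h_n/2$ and to $1$. Since $S_{\bar\mu}=\bar\mu$,
\begin{align*}
|Q-\bar\mu(h_n)|&\le|Q|\,|1-S_{\hat\pi_\si}(1)|+|S_{\hat\pi_\si}(h_n)-\bar\mu(h_n)|\le LV\,d(\hat\pi_\si,\bar\mu)\\
&\le LV\big(d(\pi_\si,\bar\mu)+\|m-m^-\|+N^{-1/2}\big).
\end{align*}
Hence $\|Q-\bar\mu(h_n)\|_2\le LV\Delta^{1/2}+KN^{-1/2}$. We conclude by (\ref{stein}) and the Cauchy--Schwarz inequality.
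\end{proof}

\begin{proof}[Proof of Theorem \ref{tmag}]
Put $\Delta_n=\E\g{(\pi_\si(h_n)-\bar\mu(h_n))^2}$.

Let $n$ be odd. Then $\bar\mu(h_n)=0$ and $h_n(\si_im_i)=m_i^n\tilde\si_i$. Take
$$A_n=\frac1N\sum_{i<N}(m_i^-)^n(\si_i-m_i^-).$$
Using the symmetry between sites for the first identity, we have
$$\Delta_n=\E\,\frac{m_N^n}N\sum_im_i^nc_{iN},\qquad\E\g{h_n(\si_Nm_N)A_n}=\E\,\frac{m_N^n}N\sum_i(m_i^-)^nc_{iN}.$$
These quantities differ by at most $n\,\E[\|m-m^-\|\,\|c_{\cdot,N}\|]\le Kn/N$, by Theorem \ref{tcor} and Lemma \ref{lcav}. Also $|A_n-\pi_\si(h_n)|\le3n\|m-m^-\|$, so $\|A_n\|_2\le\Delta_n^{1/2}+KnN^{-1/2}$. Lemma \ref{lcav} and Young's inequality yield
$$\Delta_n\le LV^2\Delta+Kn^2/N .$$

Let $n$ be even. Then $h_n(\si_im_i)=m_i^n$ does not depend on $\si$. Take
$$A_n=\frac1N\sum_i(m_i^-)^n-\bar\mu(h_n)+nA_{n-1}.$$
By Taylor's formula, $\g{A_n}$ differs from $\pi_\si(h_n)-\bar\mu(h_n)$ by at most $n^2\|m-m^-\|^2$. By symmetry between sites,
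$$\Delta_n\le\E\g{(m_N^n-\bar\mu(h_n))A_n}+Kn^2/N .$$
Moreover $\|A_n\|_\infty\le2n+1$ and $\|A_n\|_2\le\Delta_n^{1/2}+n\Delta_{n-1}^{1/2}+Kn^2N^{-1/2}$. Lemma \ref{lcav} and the odd case give $\Delta_n\le Ln^2V^2\Delta+Kn^4/N$.

Since $\xi^n=h_n+h_{n+1}$ for odd $n$, we get $\Delta\le L\sum_n\la^{-n}\Delta_n\le LV^2\Delta+K/N$. Finally $\Delta$ is finite and $LV^2\le1/2$.
\end{proof}

\section{Replica symmetric formula}\label{s4}

We now come back to the Hamiltonian (\ref{ham}) and state our main result.

\begin{theorem}\label{main}
There is a numerical constant $C_0$ such that the following holds. Let $u$ be a bounded Borel function, and let $\al,\ga>0$ satisfy $C_0e^{C_0U}\al v\le1$. Then $T$ has a unique fixed point $\mu_{\al,\ga}$ in ${\bf P}$, and
$$|p_N-F(\mu_{\al,\ga})|\le\frac KN,$$
where $K$ depends only on $U$ and on upper bounds for $\al$ and $\ga$.
\end{theorem}

It will follow from the analogous statement for Poisson systems. Below, $X$ is a vector of independent variables whose law is the fixed point $\mu$, and $W$ is built from $\mu$.

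\begin{proposition}\label{ppoi}
If $V\le1/L$ for a large enough $L$, then
$$\Big|\frac1N\E\log Z-\E\log\big(W(1)+W(-1)\big)+\int(p-1)\,\E\log f(X)\,d\La\Big|\le\frac KN .$$
\end{proposition}

We first compute the effect of one additional clause. Let $\E'$ be the average over its indices and signs, and over $X$.

\begin{lemma}\label{ladd}
For any probability measure $G$ on $\Sigma_N$, any clause $(p,f)$ and any $\si$,
\begin{gather*}
\Big|\E'\Big[\log\g\psi-\sum_{a\le p}\log f_a(X;s_am_{i_a})+(p-1)\log f(X)\Big]\Big|\le L^p\big(D+\g{d(\pi_\si,\bar\mu)^2}\big),\\
\Big|\E'\frac{\psi(\si)}{\g\psi}-1\Big|\le L^p\big(D^{1/2}+d(\pi_\si,\bar\mu)\big).
\end{gather*}
\end{lemma}

\begin{proof}
For $\xi\in[-1,1]^p$, set $\Phi_0(\xi)=\E_s\log f(s\xi)$ and $\Phi_1(\xi)=\E_s[f(s)/f(s\xi)]-1$. By Lemma \ref{lcomp}, these functions are holomorphic and bounded by $L$ on the bidisc of radius $\la$ in any two variables, the others being fixed in $[-1,1]$. By (\ref{nish}), $\Phi_1$ has integral zero against any product of measures of the form $\bar\nu$, with $\nu$ symmetric.

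Put $z_b=s_bm_{i_b}$. Corollary \ref{cfac} gives $\E'(\g\psi-f(z))^2\le L^pD$. The change of signs $s_b\mapsto s_b\si_{i_b}$ shows that
$$\E'\log f(z)=\pi_\si^{\otimes p}(\Phi_0),\qquad\E'[\psi(\si)/f(z)]-1=\pi_\si^{\otimes p}(\Phi_1).$$
The second assertion follows by replacing $\pi_\si$ with $\bar\mu$ in one slot at a time and using (\ref{dual}). For the first, expand the logarithm around $f(z)$ to get
\begin{equation}\label{logexp}
\big|\E'\log\g\psi-\g{\pi_\si^{\otimes p}(\Phi)}\big|\le L^pD,\qquad\Phi=\Phi_0+\Phi_1 .
\end{equation}
Let $\Phi^{(a)}(\pi)$ be the integral of $\Phi$ with $\pi$ in slot $a$ and $\bar\mu$ in the other slots. Taylor's formula along the segment from $\bar\mu$ to $\pi_\si$, together with (\ref{dual}), gives
$$\Big|\pi_\si^{\otimes p}(\Phi)-\sum_{a\le p}\Phi^{(a)}(\pi_\si)+(p-1)\bar\mu^{\otimes p}(\Phi)\Big|\le Lp^2d(\pi_\si,\bar\mu)^2 .$$
Now $\g{\pi_\si}=\bar\nu$, where $\nu=(2N)^{-1}\sum_i(\delta_{m_i}+\delta_{-m_i})$. So $\Phi_1$ drops out, and we find $\g{\Phi^{(a)}(\pi_\si)}=\E'\log f_a(X;s_am_{i_a})$ and $\bar\mu^{\otimes p}(\Phi)=\E'\log f(X)$.
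\end{proof}

\begin{proof}[Proof of Proposition \ref{ppoi}]
Let $\La'$ be the measure on one-slot clauses obtained by mapping $(p,f,a)$, taken according to $\La^*$, and an independent $X$ to the function $f_a(X;\cdot)$. By (\ref{wb}), $V(\La')\le LV$. So all the measures $\La_t=t\La+(1-t)\La'$, $0\le t\le1$, satisfy Hypothesis \ref{hyp}, with constants $K$ uniform in $t$. The intensity $\Gamma_{\bar\mu}$ is the same for all $\La_t$. Hence $\mu$ is the fixed point of every $T_{\La_t}$.

Let $\varphi(t)=N^{-1}\E\log Z$ for the Poisson system associated with $\La_t$. At $t=0$ the sites are independent, and $\varphi(0)=\E\log(W(1)+W(-1))$. Moreover,
$$\varphi'(t)=\int\E\Big[\log\g\psi-\sum_{a\le p}\log f_a(X;s_am_{i_a})\Big]d\La ,$$
where $\g\cdot$ and $m$ refer to the system at time $t$. By Lemma \ref{ladd} and Theorems \ref{tcor} and \ref{tmag}, this derivative is within $K/N$ of $-\int(p-1)\E\log f(X)\,d\La$. It remains to integrate over $t$.
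\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\La$ be $\al$ times the law of $(p,f_p)$, so that $V=\al v$. Theorem \ref{tfix} gives the first assertion. Let $\zeta(j)$ be the expectation of $\log Z$ given that the Poisson system has $j$ clauses, and let $M'\sim{\rm Poisson}(M)$. Proposition \ref{ppoi} says that $|\E\zeta(M')-NF(\mu_{\al,\ga})|\le K$. Two comparisons remain.

{\it Step 1: $|\E\zeta(M')-\zeta(M)|\le K$.} Put $\zeta''(j)=\zeta(j+2)-2\zeta(j+1)+\zeta(j)$. The discrete Taylor formula at $M$ gives
$$\E\zeta(M')-\zeta(M)=\sum_{j\ge M}\zeta''(j)\,\E(M'-j-1)_++\sum_{j<M}\zeta''(j)\,\E(j+1-M')_+ .$$
In both sums, the coefficient of $\zeta''(j)$ is at most
$$\E(M'-M){\bf1}_{\{M'>j\}}=\E(M-M'){\bf1}_{\{M'\le j\}}=M\,P(M'=j).$$
It is thus enough to show that $\E|\zeta''(M')|\le K/N$. Add two independent random clauses, with weights $\psi,\psi'$, to the system with $j$ clauses, and let $\E''$ be the average over them. Then
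$$\zeta''(j)=\E\log(1+\Upsilon),\qquad\Upsilon=\frac{\g{\psi\psi'}}{\g\psi\g{\psi'}}-1,\qquad|\log(1+\Upsilon)-\Upsilon|\le L\Upsilon^2 .$$
Corollary \ref{cfac}, applied to $\psi$, $\psi'$ and $\psi\psi'$, gives $\E''\Upsilon^2\le KD$. The function $\Psi(\si)=\E''[\psi(\si)/\g\psi]$ has Gibbs mean $1$. Hence, by Lemma \ref{ladd},
$$0\le\E''\Upsilon=\g{(\Psi-1)^2}\le K\big(D+\g{d(\pi_\si,\bar\mu)^2}\big).$$
Averaging over $j=M'$ brings us back to the Poisson system, where Theorems \ref{tcor} and \ref{tmag} give the bound $K/N$.

{\it Step 2: $|\zeta(M)-Np_N|\le K$.} In a clause with a Poisson$(\ga)$ number of slots, the multiplicities of the sites are independent Poisson$(\ga/N)$ variables. Each is within total variation distance $\ga^2/N^2$ of a Bernoulli$(\ga/N)$ variable. So each $\log\psi$ can be coupled with one term of (\ref{ham}), with probability of disagreement at most $\ga^2/N$. A disagreement changes $\log Z$ by at most $2U$. Hence $|\zeta(M)-Np_N|\le2U\al\ga^2$.
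\end{proof}

The limit can also be written as an integral over the connectivity, which is the form used in \cite{MRT}.

\begin{corollary}\label{cint}
If $C_0e^{C_0U}\al U^2\le1$, then for every $\ga>0$,
$$F(\mu_{\al,\ga})=\log2+\al u(0)+\al\int_0^\ga\sum_{p\ge0}e^{-t}\frac{t^p}{p!}\,\E\log\frac{f_{p+1}(X^t_1,\dots,X^t_{p+1})}{f_p(X^t_1,\dots,X^t_p)}\,dt,$$
where the $X_i^t$ are independent with law $\mu_{\al,t}$.
\end{corollary}

\begin{proof}
Consider the Poisson system with connectivity $t$. Its free energy equals $\log2+\al u(0)$ at $t=0$. Its derivative in $t$ is
$$\al\sum_{p\ge0}e^{-t}\frac{t^p}{p!}\,\E\big[\log\g{\psi_{p+1}}-\log\g{\psi_p}\big],$$
where $\psi_p$ is an independent weight built from $f_p$. By (\ref{logexp}) and Theorems \ref{tcor} and \ref{tmag}, $\E\log\g{\psi_p}$ tends to $\E\log f_p(X^t)$. Proposition \ref{ppoi} and dominated convergence finish the proof.
\end{proof}

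\begin{remark}
This expression corrects the one printed in \cite{MRT} in two places. The term $\al u(0)$ has a plus sign, since $-H_{N,M}=Mu(0)$ when $\ga=0$. The logarithm stands inside all the expectations, as it does in the finite $N$ derivative computed in that paper.
\end{remark}

We finish by showing that $\al v$ is the right parameter. If $u$ is even, then $W(1)=W(-1)$ when $\mu$ is the Dirac mass $\delta_0$. So $\delta_0$ is a fixed point of $T$ for all $\al$ and $\ga$, and the conclusion of Theorem \ref{main} would force $p_N$ to converge to
$$F(\delta_0)=\log2+\al\,\E\log\Av f_p .$$

\begin{proposition}
If $u$ is even and $\al v\ge3e^{2U}$, then $\limsup_Np_N<F(\delta_0)$.
\end{proposition}

\begin{proof}
We use a classical comparison between two temperatures. The partition function for $u$ is at most the square of the one for $u/2$. Applying Jensen's inequality to the latter, in the signs of the $g_{i,k}$ only, we get
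$$\limsup_Np_N\le2\log2+2\al\,\E\log\Av\sqrt{f_p}=F(\delta_0)+\log2+\al\,\E\log\Big(1-\frac{\Var\sqrt{f_p}}{\Av f_p}\Big).$$
Since $\Var\sqrt{f_p}\ge\frac14e^{-U}\Var(\log f_p)$ and $\Av f_p\le e^U$, the last term is at most $-\frac14e^{-2U}\al v\le-\frac34<-\log2$.
\end{proof}

For instance, $u(x)=U\cos x$ gives $v=\frac12U^2(1-e^{-\ga(1-e^{-2})/2})^2$. So, for $U\le1$ and $\ga\ge1$, the condition that $\al U^2$ be small cannot be relaxed by more than a numerical factor.

\end{document}
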